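\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xdag}{x^\dagger}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\edet}{e^{\rm det}}
\newcommand{\eran}{e^{\rm ran}}

\title{On the number of measurements needed for the rates of $\ell^1$-regularization in non-reflexive image spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear measurements of the noisy data are needed to attain the known convergence rates of $\ell^1$-regularization. We consider solutions with $|x_k|\le k^{-s-1}$ and operators whose source elements have norm $O(n^\nu)$. The rate is then $\delta^{s/(s+\nu)}$, and about $n_\delta=\delta^{-1/(s+\nu)}$ components have to be recovered. In Hilbert image spaces polynomially many measurements suffice. If the image space is $\ell^\infty$, $L^\infty$ or $C(\Omega)$ and also $\|Ae^{(k)}\|=O(k^{-\nu})$, we show that $\exp(\Theta(n_\delta))$ measurements are necessary and sufficient, even for adaptive randomized methods. This covers every well-posed equation with such an image space. Under a range condition we find the order of the minimal error for every number $m\ge n_\delta^4$ of measurements. For the image space $\ell^1$ and each $\nu>0$ we construct a weak$^*$-to-weak$^*$ continuous operator for which deterministic methods need $\exp(\Theta(n_\delta^{\min\{\nu,1/2\}}))$ measurements, while polynomially many random ones suffice. Finally, for arbitrary bounded operators into the above sup-norm spaces and box-shaped solution sets, we show that no method improves on linear methods by more than a logarithmic factor in the numbers of measurements.
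\end{abstract}

\section{Introduction}\label{sec:1}

Let $A:\ell^1\to Y$ be a bounded linear operator into a real Banach space $Y$. We want to approximate a solution $\xdag\in\ell^1$ of
\begin{equation}\label{eq:opeq}
Ax=y
\end{equation}
from data $y^\delta\in Y$ with
\begin{equation}\label{eq:noise}
\|A\xdag-y^\delta\|_Y\le\delta .
\end{equation}
In $\ell^1$-regularization one takes for this purpose a minimizer $x_\alpha^\delta$ of
\begin{equation}\label{eq:TIK}
\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|_{\ell^1},\qquad p>1,\quad\alpha>0 .
\end{equation}
Convergence rates for non-sparse $\xdag$ go back to \cite{BFH} and were refined in \cite{FHV}. Flemming and Gerth \cite{FG} derived them from injectivity and weak$^*$-to-weak continuity of $A$. Gerth and Hofmann \cite{GH} showed that weak$^*$-to-weak$^*$ continuity is enough. This is of interest for non-reflexive $Y$, and it brings in well-posed equations, for which they obtained the rate $O(\delta)$. Optimal rates under two-sided weighted $\ell^2$-estimates for $A$ are given in \cite{MH}.

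These results use the whole element $y^\delta$. A computation uses only finitely many numbers $\la\eta_i,y^\delta\ra$ with $\eta_i\in Y^*$, such as point values or expansion coefficients. The proof in \cite{GH} provides one functional for each sign pattern of the first $n$ components of the error, hence $2^n$ functionals. We show that in non-reflexive image spaces an exponential number can indeed be necessary, whatever functionals and reconstruction are used.

To describe the results, let $|\xdag_k|\le k^{-s-1}$, and let the constants $\gamma_n$ of \cite{GH}, recalled in Property~\ref{prop:P}, be of order at most $n^\nu$. The rate is then $\delta^{s/(s+\nu)}$. Put $n_\delta=\delta^{-1/(s+\nu)}$. The table gives the number of measurements required for this rate, with a sufficiently large constant in front of the rate.
\begin{center}
\begin{tabular}{llll}
$Y$ & operators & deterministic & randomized\\\hline
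Hilbert space & all & polynomial & polynomial\\
$\ell^\infty$, $L^\infty$, $C(\Omega)$ & all with $\|Ae^{(k)}\|_Y=O(k^{-\nu})$ & $\exp(\Theta(n_\delta))$ & $\exp(\Theta(n_\delta))$\\
$\ell^1$ & Example~\ref{ex:l1} ($\nu>0$) & $\exp(\Theta(n_\delta^{\min\{\nu,1/2\}}))$ & polynomial
\end{tabular}
\end{center}
The second row contains all well-posed equations with these image spaces. For them, the minimal error with $m\ge\delta^{-4/s}$ measurements is, for small $\delta$, of order
\[
\delta+\Bigl(\frac{\delta}{\sqrt{\log m}}\Bigr)^{\frac{2s}{2s+1}} .
\]
So the linear rate of \cite[Proposition~6.1]{GH} is lost under every discretization of polynomial size.

Discretization of inverse problems is well understood in Hilbert scales, see \cite{MP}, and projection methods in Banach spaces are analyzed in \cite{HKKR}. The tools for our deterministic bounds come from the local theory of Banach spaces. We use Pisier's bound for the $K$-convexity constant \cite{MS} and adapt Bourgain's example for its sharpness \cite{Bou}. Related exponential dimension bounds appear in \cite{FJS}, and a loss of nearly $\sqrt n$ for polynomially many selected columns in $\ell^\infty$ low-rank approximation appears in \cite{WY}. Deterministic lower bounds do not settle the randomized case, as the last row of the table shows. The general comparison in \cite{KNU} loses a power of the number of measurements. We therefore construct a bounded random noise that hides the solution. Gaussian measures were used for Monte Carlo lower bounds in \cite{Hei}, and our treatment of adaptivity follows the idea of \cite{ACD}. The closest predecessor of our comparison with linear methods is \cite{JN}. There the data are a fixed finite vector, and the logarithmic factor involves its dimension.

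Section~\ref{sec:2} recalls the known rates and defines the minimal errors. Upper bounds are collected in Section~\ref{sec:3}. Section~\ref{sec:4} treats image spaces with supremum norm, and Section~\ref{sec:5} the image space $\ell^1$. In Section~\ref{sec:6} we turn to well-posed equations, linear methods and open questions.

\section{Preliminaries and basic propositions}\label{sec:2}

We write $e^{(k)}$ for the unit vectors and $P_n$ for the projection onto the first $n$ components, whose range is identified with $\R^n$. The Euclidean norm is $|\cdot|$, and logarithms are natural. The following is \cite[Property~4.2]{GH} for one fixed $\mu\in[0,1)$.

\begin{property}\label{prop:P}
There is a sequence $\{\gamma_n\}_{n\in\N}$ such that for all $n\in\N$ and $\xi\in[-1,1]^n$ some $\eta_\xi\in Y^*$ satisfies
\[
P_nA^*\eta_\xi=\xi,\qquad |[A^*\eta_\xi]_k|\le\mu\quad(k>n),\qquad\|\eta_\xi\|_{Y^*}\le\gamma_n .
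\]
\end{property}

The case $\mu=0$ corresponds to the range condition $e^{(k)}\in\mathcal R(A^*)$, $k\in\N$. By the Hahn--Banach theorem, the property holds with $\mu=0$ whenever
\begin{equation}\label{eq:HB}
\|P_nx\|_{\ell^1}\le\gamma_n\|Ax\|_Y\qquad\text{for all }x\in\ell^1,\ n\in\N .
\end{equation}

\begin{proposition}[{\cite[Sections~5 and~6]{GH}}]\label{pro:GH}
Let $Y$ be the dual of a separable Banach space. Then $A$ is weak$^*$-to-weak$^*$ continuous if and only if $Ae^{(k)}\rightharpoonup^*0$. If this holds and $A$ is injective, then Property~\ref{prop:P} holds for each $\mu\in(0,1)$. For such $A$, any $\mu$ and $\gamma_n$ as in the property, and a suitable choice of $\alpha$,
\[
\|x_\alpha^\delta-\xdag\|_{\ell^1}=O(\varphi(\delta)),\qquad
\varphi(t)=2\inf_{n\in\N}\Bigl(\sum_{k>n}|\xdag_k|+\gamma_nt\Bigr).
\]
If in addition $\mathcal R(A)$ is closed, the error is $O(\delta)$.
\end{proposition}

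For a positive sequence $a\in\ell^1$ let $\mathcal M(a)=\{x:|x_k|\le a_k\text{ for all }k\}$. Except in Theorem~\ref{thm:lin}, we take $a_k=k^{-s-1}$ with a fixed $s>0$. Then $\sum_{k>n}a_k\le n^{-s}/s$. For $\nu\ge0$ and $K\ge1$ we consider the condition
\begin{equation}\label{eq:G}
\text{Property~\ref{prop:P} holds with }\gamma_n\le Kn^\nu .
\end{equation}
With $n_\delta:=\delta^{-1/(s+\nu)}$ it gives $\varphi(\delta)\le Cn_\delta^{-s}=C\delta^{s/(s+\nu)}$ on $\mathcal M(a)$. Throughout, $0<\delta\le1/2$. Unless stated otherwise, $c$, $C$ and $\delta_0$ are positive constants that depend only on $s$, $\nu$, $K$ and $\|A\|$, and $\asymp$ means equality up to such constants.

\begin{definition}
A \emph{deterministic method with $m$ measurements} computes $v_i=\la\eta_i,y^\delta\ra$ for $i=1,\dots,m$, where $\eta_i\in Y^*$ may depend on $v_1,\dots,v_{i-1}$. It returns an element $R(y^\delta)\in\ell^1$ that depends only on $v=(v_1,\dots,v_m)$. In a \emph{randomized method} all choices may also depend on a random element $\omega$. We require that the output and, for each $y\in Y$, the numbers $\la\eta_i,y\ra$ are measurable functions of $(\omega,v)$. The \emph{error} of the method is
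\[
\sup\bigl\{\E_\omega\|R(y^\delta)-\xdag\|_{\ell^1}:\ \xdag\in\mathcal M(a),\ \|A\xdag-y^\delta\|_Y\le\delta\bigr\}.
\]
Its infima over the two classes of methods are $\edet(m,\delta)$ and $\eran(m,\delta)$.
\end{definition}

A method may use full knowledge of $A$, $a$ and $\delta$. Every discretization of \eqref{eq:TIK} that is based on $m$ linear functionals of the data is included, with any parameter choice based on their values. The measurability assumption makes $R(y)$ jointly measurable in $(\omega,y)$ on separable subspaces of $Y$, which is all we need. Both errors are non-increasing in $m$, and $\eran\le\edet$. Given $C_0>0$, we denote by $m^{\rm det}(\delta)$ and $m^{\rm ran}(\delta)$ the least $m$ for which the respective error is at most $C_0\delta^{s/(s+\nu)}$.

\begin{lemma}\label{lem:two}
\begin{itemize}
\item[(i)] If $x\in\mathcal M(a)$ and $\|Ax\|_Y\le\delta$, then $\eran(m,\delta)\ge\|x\|_{\ell^1}$ for all $m$.
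\item[(ii)] For each deterministic method with $m$ measurements there is a closed subspace $Y_0\subseteq Y$ of codimension at most $m$ such that its error is at least $\|x\|_{\ell^1}$ for every $x\in\mathcal M(a)$ with $\operatorname{dist}(Ax,Y_0)<\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), the data $0$ are admissible for both $x$ and $-x$. In (ii), let $Y_0$ be the common kernel of the functionals that are used when all results vanish. The output is constant on $Y_0$, and $Y_0$ contains admissible data for $x$ and for $-x$. In both cases the triangle inequality gives the claim.
\end{proof}

If $\xi_1,\xi_2,\dots$ are unbiased random signs, any four of which are independent, then
\begin{equation}\label{eq:Kh}
\E\la\xi,z\ra^4\le3|z|^4\qquad\text{and}\qquad\E|\la\xi,z\ra|\ge|z|/\sqrt3 .
\end{equation}
The first inequality follows by expansion, and the second from the first by H\"older's inequality. For independent signs we also have Hoeffding's bound
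\begin{equation}\label{eq:Hoe}
\Prob(|\la\xi,z\ra|>\tau)\le2e^{-\tau^2/2}\qquad\text{for }|z|\le1 .
\end{equation}

\section{Upper bounds for the number of measurements}\label{sec:3}

All methods in this section first estimate some of the numbers $\la\xi,P_n\xdag\ra$ and then apply the following lemma.

\begin{lemma}\label{lem:fit}
Let $\Xi\subseteq\{-1,1\}^n$ satisfy $\|x\|_{\ell^1}\le\kappa\max_{\xi\in\Xi}|\la\xi,x\ra|$ for all $x\in\R^n$. Given numbers $v_\xi$, let $\hat x\in\R^n$ minimize $\max_{\xi\in\Xi}|\la\xi,x\ra-v_\xi|$. Then
\[
\|\hat x-\xdag\|_{\ell^1}\le\sum_{k>n}|\xdag_k|+2\kappa\max_{\xi\in\Xi}|v_\xi-\la\xi,P_n\xdag\ra| .
\]
\end{lemma}

\begin{proof}
By minimality, $\max_\xi|\la\xi,\hat x-P_n\xdag\ra|\le2\max_\xi|v_\xi-\la\xi,P_n\xdag\ra|$.
\end{proof}

We always take the minimizer of least Euclidean norm, which is a Borel function of the $v_\xi$. For $\Xi=\{-1,1\}^n$ we have $\kappa=1$.

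\begin{proposition}\label{pro:upper}
Assume \eqref{eq:G} with some $\mu\in[0,1)$. An error of at most $C\delta^{s/(s+\nu)}$ is attained
\begin{itemize}
\item[(i)] for every $Y$, by a deterministic method with $2^{\lceil n_\delta\rceil}$ measurements;
\item[(ii)] for a Hilbert space $Y$, by a deterministic method with $\lceil\delta^{-1/s}\rceil$ measurements;
\item[(iii)] for $Y=\ell^1$, by a randomized method with at most $C\delta^{-2-3/s}$ measurements.
\end{itemize}
\end{proposition}

\begin{proof}
Let $n=\lceil n_\delta\rceil$ and $\Xi=\{-1,1\}^n$. It suffices to find $v_\xi$ such that $\max_\xi|v_\xi-\la\xi,P_n\xdag\ra|$, or its expectation, is at most $C(n^{-s}+\gamma_n\delta)$. For (i) take $v_\xi=\la\eta_\xi,y^\delta\ra$.

Now let $N=\lceil\delta^{-1/s}\rceil\ge n$ and write $y^\delta=f+\zeta$ with $f=AP_N\xdag$. Then $\|\zeta\|_Y\le C\delta$ and $|\la\eta_\xi,f\ra-\la\xi,P_n\xdag\ra|\le n^{-s}/s$. For (ii) take $v_\xi=\la\Pi\eta_\xi,y^\delta\ra$, where $\Pi$ is the orthogonal projection onto the span of $Ae^{(1)},\dots,Ae^{(N)}$. These numbers are determined by $N$ measurements, and $v_\xi=\la\eta_\xi,f\ra+\la\Pi\eta_\xi,\zeta\ra$.

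For (iii) we use importance sampling, as in \cite{Sch}. Put $q_i=\sum_{k\le N}|[Ae^{(k)}]_i|$ and $W=\sum_iq_i\le N\|A\|$, so that $|f_i|\le q_i$. Draw $i_1,\dots,i_m$ independently with probabilities $q_i/W$, measure the components $y^\delta_{i_l}$, and set
\[
v_\xi=\frac Wm\sum_{l=1}^m\frac{[\eta_\xi]_{i_l}\,y^\delta_{i_l}}{q_{i_l}} .
\]
The contribution of $\zeta$, maximized in absolute value over $\xi$, has expectation at most $\gamma_n\|\zeta\|_{\ell^1}$. The contribution of $f$ is an average of $m$ independent variables with mean $\la\eta_\xi,f\ra$ and modulus at most $\gamma_nW$. By Hoeffding's maximal inequality, its largest deviation from the mean over the $2^n$ choices of $\xi$ has expectation at most $\gamma_nW\sqrt{2(n+1)/m}$. This is at most $\gamma_n\delta$ for $m=\lceil2(n+1)W^2\delta^{-2}\rceil$.
\end{proof}

Under the range condition, accuracy can be traded for measurements.

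\begin{proposition}\label{pro:trade}
Assume Property~\ref{prop:P} with $\mu=0$. Then for all $n,b\in\N$,
\[
\edet(8n^22^b,\delta)\le n^{-s}/s+2\sqrt{3\lceil n/b\rceil}\,\gamma_n\delta .
\]
\end{proposition}

\begin{proof}
By \cite{ABI} there is a list of at most $8n^2$ vectors in $\{-1,1\}^n$ such that the components of a uniformly chosen member are unbiased and four-wise independent. Split $\{1,\dots,n\}$ into at most $b$ groups $I$ of size at most $\lceil n/b\rceil$. Let $\Xi$ consist of all vectors obtained from a member of the list by changing its sign on some of the groups. For $x\in\R^n$ and a random member $\xi$ of the list, \eqref{eq:Kh} gives
\[
\max_{\xi'\in\Xi}\la\xi',x\ra\ge\E\sum_I|\la\xi_I,x_I\ra|\ge\sum_I\frac{|x_I|}{\sqrt3}\ge\frac{\|x\|_{\ell^1}}{\sqrt{3\lceil n/b\rceil}} .
\]
Apply Lemma~\ref{lem:fit} with $v_\xi=\la\eta_\xi,y^\delta\ra$.
\end{proof}

The parameters $n$ and $b$ will be chosen twice in the same way.

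\begin{lemma}\label{lem:bal}
Let $r,\theta>0$, and suppose that for all $n,b\in\N$,
\[
\edet(12n^28^b,\delta)\le C\bigl(n^{-s}+\delta n^\nu(1+n^\theta b^{-r})\bigr).
\]
Then for $\delta\le\delta_0$ and $m\ge n_\delta^4$, with a constant $C'$ that also depends on $r$ and $\theta$,
\[
\edet(m,\delta)\le C'\Bigl(\delta^{\frac s{s+\nu}}+\bigl(\delta/(\log m)^r\bigr)^{\frac s{s+\nu+\theta}}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $b=\lceil(\log m)/8\rceil$ and
\[
n=\Bigl\lceil\min\Bigl\{n_\delta,\ \bigl((\log m)^r/\delta\bigr)^{1/(s+\nu+\theta)}\Bigr\}\Bigr\rceil .
\]
Then $n\le2m^{1/4}$ and $8^b\le8m^{1/3}$, so $12n^28^b\le m$ for small $\delta$. By the choice of $n$, both $\delta n^\nu$ and $\delta n^{\nu+\theta}b^{-r}$ are bounded by a constant times $n^{-s}$, and $n^{-s}$ has the asserted bound.
\end{proof}

\section{Image spaces with supremum norm}\label{sec:4}

We call $Y$ a \emph{sup-norm space} if it is $\ell^\infty$, a space $L^\infty(\Omega)$, or $C(\Omega)$ with compact $\Omega$. Pointwise statements in $L^\infty(\Omega)$ are meant almost everywhere.

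The lower bound rests on the following idea. If the solution has random signs, then $A\xdag$ is much smaller than its norm at most points. Bounded noise can therefore erase all of $A\xdag$ except for rare peaks. The peaks are then covered by Gaussian noise with a large multiple of their own covariance. Since the peaks are rare, this second noise is still uniformly small.

We begin with a standard testing estimate, cf.\ \cite{ACD}. We write $d_{\rm TV}(P,P')=\sup_B|P(B)-P'(B)|$.

\begin{lemma}\label{lem:test}
Let $g\sim N(0,\sigma^2I_D)$, and fix a deterministic adaptive rule for taking $m$ linear measurements of a vector in $\R^D$. Let $Q_0$ and $Q_j$ be the laws of the results for the inputs $g$ and $e^{(j)}+g$. Then
\[
\frac1D\sum_{j=1}^Dd_{\rm TV}(Q_0,Q_j)\le\sqrt{\frac m{4D\sigma^2}} .
\]
\end{lemma}

\begin{proof}
Replace each measurement vector by its normalized component $w_i$ orthogonal to the previous ones, or by $w_i=0$ if this component vanishes. The old results are functions of the new ones, so it suffices to treat the new rule. Given the earlier results, and if $w_i\ne0$, the $i$-th result is normal with variance $\sigma^2$. Its mean is $0$ under $Q_0$ and $\la w_i,e^{(j)}\ra$ under $Q_j$. The chain rule for the Kullback--Leibler divergence gives
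\[
\sum_{j=1}^D{\rm KL}(Q_0\|Q_j)=\frac1{2\sigma^2}\,\E_{Q_0}\sum_{i=1}^m\sum_{j=1}^D\la w_i,e^{(j)}\ra^2\le\frac m{2\sigma^2} .
\]
Now use Pinsker's inequality $d_{\rm TV}^2\le{\rm KL}/2$ and the concavity of the square root.
\end{proof}

\begin{proposition}\label{pro:hide}
Let $Y$ be a sup-norm space, $m,J\in\N$ and $\tau=2\sqrt{\log(10^8mJ)}$. Let $x_0,u_1,\dots,u_J\in\ell^1$ satisfy
\begin{equation}\label{eq:sq}
\sum_{j=1}^J|[Au_j](t)|^2\le\Bigl(\frac\delta{2\tau}\Bigr)^2\quad\text{for all }t,
\qquad\text{and put}\quad V=\sum_{k=1}^\infty\Bigl(\sum_{j=1}^J[u_j]_k^2\Bigr)^{1/2}.
\end{equation}
Let $x_\xi=x_0+\sum_j\xi_ju_j$ with $\xi$ uniform in $\{-1,1\}^J$. Then there are random data $y$, independent of $\omega$, such that every randomized method with $m$ measurements satisfies
\begin{equation}\label{eq:hide}
\Prob\bigl(\|Ax_\xi-y\|_Y\le\delta\ \text{ and }\ \|R(y)-x_\xi\|_{\ell^1}\ge V/4\bigr)\ge1/50 .
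\end{equation}
If $\Prob(x_\xi\notin\mathcal M(a))\le1/100$, then $\eran(m,\delta)\ge V/400$.
\end{proposition}

\begin{proof}
Put $\beta=\delta/(2\tau)$ and $z(t)=\beta^{-1}([Au_j](t))_{j\le J}$, so that $|z(t)|\le1$. Let $h(\lambda)=\operatorname{sgn}(\lambda)\max\{|\lambda|-\tau,0\}$ and define the peaks
\[
r_\xi(t)=\beta\,h(\la\xi,z(t)\ra),\qquad\xi\in\{-1,1\}^J .
\]
They belong to $Y$ and satisfy $\|A(x_\xi-x_0)-r_\xi\|_Y\le\tau\beta$. Let $D=2^J$, index the coordinates of $\R^D$ by the sign vectors, and define $T:\R^D\to Y$ by $Te^{(\xi)}=r_\xi$. Take $g\sim N(0,\sigma^2I_D)$ with $\sigma^2=2500\,m/D$, independent of $\xi$ and $\omega$, and set
\[
y=Ax_0+T(e^{(\xi)}+g),\qquad y^0=Ax_0+Tg .
\]

\emph{Size of the noise.} For $z\in\R^J$ with $|z|\le1$ consider the centered Gaussian process
\[
X_z=\frac1{\sigma\sqrt D}\sum_{\xi'\in\{-1,1\}^J}g_{\xi'}\,h(\la\xi',z\ra).
\]
Then $[Tg](t)=50\sqrt m\,\beta X_{z(t)}$. The function $h$ is $1$-Lipschitz and vanishes on $[-\tau,\tau]$. Let $B$ be the event that $|\la\xi,z\ra|>\tau$ or $|\la\xi,z'\ra|>\tau$. The Cauchy--Schwarz inequality, \eqref{eq:Kh} and \eqref{eq:Hoe} give
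\[
\E|X_z-X_{z'}|^2\le\E\bigl[\la\xi,z-z'\ra^2\,\mathbf 1_B\bigr]
\le\sqrt3\,|z-z'|^2\bigl(4e^{-\tau^2/2}\bigr)^{1/2}\le4e^{-\tau^2/4}|z-z'|^2 .
\]
The right-hand side is the mean square increment of $2e^{-\tau^2/8}\la G,z\ra$, where $G$ is standard Gaussian in $\R^J$. By the Sudakov--Fernique inequality \cite[Theorem~2.2.3]{AT}, the centered Gaussian process with the smaller increments has the smaller expected supremum. Since $X_{-z}=-X_z$, we obtain $\E\sup_z|X_z|\le2e^{-\tau^2/8}\sqrt J$. Therefore
\[
\E\|Tg\|_Y\le100\sqrt{mJ}\,e^{-\tau^2/8}\beta=\beta/100 .
\]
With probability at least $99/100$ we thus have $\|Tg\|_Y\le\beta$, and then $\|Ax_\xi-y\|_Y\le(\tau+1)\beta\le\delta$.

\emph{The error for the data $y^0$.} Let $Z=\|x_\xi-x_0\|_{\ell^1}$. By \eqref{eq:Kh}, $\E Z\ge V/\sqrt3$, and by Minkowski's inequality, $\E Z^2\le V^2$. The Paley--Zygmund inequality yields $\Prob(Z\ge V/4)\ge\Prob(Z\ge\E Z/2)\ge1/12$. The output $R(y^0)$ is independent of $\xi$, and its distance to at least one of $x_\xi$ and $x_{-\xi}$ is at least $Z$. Hence
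\[
\Prob(\|R(y^0)-x_\xi\|_{\ell^1}\ge V/4)\ge1/24 .
\]

\emph{Comparison of $y$ and $y^0$.} Fix $\omega$. Applied to $Ax_0+Tw$, the method takes $m$ adaptive linear measurements of $w\in\R^D$, up to known shifts. By Lemma~\ref{lem:test}, the total variation distance between the results for $y$ and for $y^0$, averaged over $\xi$, is at most $1/100$. So replacing $y^0$ by $y$ lowers the last probability by at most $1/100$. Since $1/24-2/100>1/50$, this proves \eqref{eq:hide}.

For the last assertion, intersect the event in \eqref{eq:hide} with $\{x_\xi\in\mathcal M(a)\}$. The intersection has probability at least $1/100$. By Fubini's theorem there is an admissible pair $(x_\xi,y)$ for which the error is at least $V/4$ with $\omega$-probability at least $1/100$.
\end{proof}

We can now prove the main result of this section. It uses the condition
\begin{equation}\label{eq:col}
\|Ae^{(k)}\|_Y\le Kk^{-\nu}\qquad\text{for all }k\in\N .
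\end{equation}
Property~\ref{prop:P} always implies $\gamma_n\ge1/\|Ae^{(n)}\|_Y$. Together, \eqref{eq:G} and \eqref{eq:col} say that both sides are of order $n^\nu$.

\begin{theorem}\label{thm:sup}
Let $Y$ be a sup-norm space and let $A$ satisfy \eqref{eq:col} with $\nu\ge0$. Then for $\delta\le\delta_0$ and $m\ge n_\delta^4$,
\begin{equation}\label{eq:sup}
\eran(m,\delta)\ge c\,\Bigl(\delta^{\frac s{s+\nu}}+\Bigl(\frac\delta{\sqrt{\log m}}\Bigr)^{\frac s{s+\nu+1/2}}\Bigr)
=c\,\delta^{\frac s{s+\nu}}\Bigl(1+\Bigl(\frac{n_\delta}{\log m}\Bigr)^{\frac s{2s+2\nu+1}}\Bigr).
\end{equation}
If in addition \eqref{eq:G} holds with $\mu=0$, then $\edet(m,\delta)$ is bounded from above by the same expression with $C$ in place of $c$.
\end{theorem}

\begin{proof}
For $n\in\N$ let $u_j=(n+j)^{-s-1}e^{(n+j)}$, $j=1,\dots,n$. All sums $\sum_j\pm u_j$ lie in $\mathcal M(a)$. Their norm equals the number $V$ from \eqref{eq:sq}, and $V\ge2^{-s-1}n^{-s}$. Moreover, $\|A\sum_ju_j\|_Y\le Kn^{-s-\nu}$. Lemma~\ref{lem:two}(i) with $n=\lceil(K/\delta)^{1/(s+\nu)}\rceil$ gives the first term in \eqref{eq:sup}.

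For the second term put $\rho=s+\nu+1/2$ and take
\begin{equation}\label{eq:n}
n=\bigl\lceil(8K\sqrt{\log m}/\delta)^{1/\rho}\bigr\rceil .
\end{equation}
As $1/\rho\le2$ and $\delta^{-1/\rho}\le n_\delta\le m^{1/4}$, we have $n\le128K^2m^{1/4}\log m$. For small $\delta$ the number $\tau$ in Proposition~\ref{pro:hide}, with $J=n$, is therefore at most $4\sqrt{\log m}$. Hence
\[
\Bigl(\sum_{j=1}^n|[Au_j](t)|^2\Bigr)^{1/2}\le Kn^{-\rho}\le\frac\delta{8\sqrt{\log m}}\le\frac\delta{2\tau} .
\]
The proposition with $x_0=0$ gives $\eran(m,\delta)\ge cn^{-s}$, which is the second term.

The upper bound follows from Proposition~\ref{pro:trade} and Lemma~\ref{lem:bal} with $r=\theta=1/2$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $Y$ be a sup-norm space, and assume \eqref{eq:col} and \eqref{eq:G} with some $\mu\in[0,1)$. If $C_0$ is sufficiently large, then for small $\delta$,
\[
c\,n_\delta\le\log m^{\rm ran}(\delta)\le\log m^{\rm det}(\delta)\le n_\delta+1 .
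\]
The first inequality holds for every $C_0>0$, with $c$ depending on $C_0$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:sup} with $m=\max\{m^{\rm ran}(\delta),\lceil n_\delta^4\rceil\}$. This gives $\log m\ge cn_\delta$, which for small $\delta$ forces $m=m^{\rm ran}(\delta)$. The upper bound is Proposition~\ref{pro:upper}(i).
\end{proof}

Proposition~\ref{pro:GH} is a statement about a fixed solution. The rate is lost in that sense as well.

\begin{corollary}\label{cor:single}
Let $Y$ be a sup-norm space and assume \eqref{eq:col}. Let $\delta_i\to0$, and let $R_i$ be randomized methods with $m_i$ measurements, where $\log m_i=o(n_{\delta_i})$. Then there is a solution with $|\xdag_k|=k^{-s-1}$ for all $k$ such that
\[
\limsup_{i\to\infty}\ \delta_i^{-\frac s{s+\nu}}\sup_{\|A\xdag-y\|_Y\le\delta_i}\E_\omega\|R_i(y)-\xdag\|_{\ell^1}=\infty .
\]
\end{corollary}

\begin{proof}
We may enlarge $m_i$ so that $m_i\ge n_{\delta_i}^4$. Give the components of $\xdag$ independent random signs. For large $i$ take $n$ from \eqref{eq:n} with $m=m_i$ and $\delta=\delta_i$, and take $u_j$ and $V=V_i$ as in the proof of Theorem~\ref{thm:sup}. Then $V_i\,\delta_i^{-s/(s+\nu)}\to\infty$.

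Condition on the components outside $\{n+1,\dots,2n\}$ and let them form $x_0$. Denote by $p_i(\xdag)$ the probability, given $\xdag$, of the event in \eqref{eq:hide}. We have $\E p_i\ge1/50$, hence $\Prob(p_i\ge1/100)\ge1/100$. By the reverse Fatou lemma, some $\xdag$ satisfies $p_i(\xdag)\ge1/100$ for infinitely many $i$. For these $i$ the supremum in the assertion is at least $V_i/400$.
\end{proof}

\begin{example}\label{ex:rad}{\rm
Let $Y=L^\infty(0,1)$, $\nu\ge0$ and
\[
[Ax](t)=\sum_{k=1}^\infty k^{-\nu}x_k\operatorname{sgn}\sin(2^k\pi t).
\]
The Rademacher functions take every finite sign pattern on a set of positive measure, so $\|Ax\|_Y=\sum_kk^{-\nu}|x_k|$. They converge weakly$^*$ to zero. Thus $A$ is injective and weak$^*$-to-weak$^*$ continuous, and it satisfies \eqref{eq:col} and \eqref{eq:HB} with $\gamma_n=n^\nu$. Proposition~\ref{pro:GH} and all results of this section apply.

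The diagonal operator $x\mapsto(k^{-\nu}x_k)_k$ into $\ell^1$ produces exactly the same norms $\|Ax\|_Y$. For it, the first $\lceil n_\delta\rceil$ components of the data suffice. So the number of measurements cannot be read off from $\gamma_n$, nor from any stability estimate or variational source condition.}
\end{example}

\section{The image space $\ell^1$}\label{sec:5}

For $Y=\ell^1$, Proposition~\ref{pro:upper}(iii) excludes a superpolynomial lower bound for randomized methods under \eqref{eq:G}. For the bidiagonal operator of \cite[Example~5.7]{GH}, where $\gamma_n=n$, the source elements depend linearly on $\xi$, so $\lceil n_\delta\rceil$ deterministic measurements suffice. We now show that this fails for other operators, for every $\nu>0$.

\begin{example}\label{ex:l1}{\rm
Fix $\nu>0$ and put $\theta=\min\{\nu,1/2\}$. For $j\ge0$ let
\[
d_j=2^{\lfloor2\theta j\rfloor},\qquad\sigma_j=2^{-\nu j}\sqrt{d_j}\le1 .
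\]
Split $J_j=\{2^j,\dots,2^{j+1}-1\}$ into $2^j/d_j$ consecutive blocks $I$ of length $d_j$. Let $Y$ be the $\ell^1$-sum, over all blocks, of the spaces $L^1(\{-1,1\}^I)$ with the uniform probability measure. Rescaling the coordinates identifies $Y$ isometrically with $\ell^1$. Define
\[
[Ax]_I(t)=\sigma_j\sum_{k\in I}x_kt_k,\qquad I\subseteq J_j,\quad t\in\{-1,1\}^I .
\]
For $k\in J_j$ we have $\|Ae^{(k)}\|_Y=\sigma_j$, so $\|A\|\le1$. The supports of the $Ae^{(k)}$ move to infinity, so $A$ is weak$^*$-to-weak$^*$ continuous. By \eqref{eq:Kh},
\[
\|[Ax]_I\|_{L^1}\ge\frac{\sigma_j|x_I|}{\sqrt3}\ge\frac{2^{-\nu j}\|x_I\|_{\ell^1}}{\sqrt3} .
\]
Hence $A$ is injective and \eqref{eq:HB} holds with $\gamma_n=\sqrt3\,n^\nu$. For $\nu\le1/2$ we have $\sigma_j\ge1/\sqrt2$, and by Schur's theorem $A$ is then not weak$^*$-to-weak continuous.}
\end{example}

For the lower bound we use Pisier's inequality, see \cite[Chapter~14]{MS}. It says that, with an absolute constant $C$, every map $G$ from $\{-1,1\}^n$ into a normed space of dimension at most $m$, $m\ge2$, satisfies
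\begin{equation}\label{eq:Pis}
\Bigl(\E\Bigl\|\sum_{k=1}^n\xi_k\widehat G_k\Bigr\|^2\Bigr)^{1/2}\le C\log m\,\bigl(\E\|G(\xi)\|^2\bigr)^{1/2},
\qquad\widehat G_k:=\E[\xi_kG(\xi)] .
\end{equation}
For the upper bound we need a variant of Bourgain's construction \cite{Bou}.

\begin{lemma}\label{lem:Bou}
Let $d\in\N$ and $0<\lambda\le1$. There is a space $F$ of functions on $\{-1,1\}^d$ with $\dim F\le6d\,e^{2\lambda\sqrt d}$ such that for each $\xi\in[-1,1]^d$ some $f_\xi\in F$ satisfies
\[
\|f_\xi\|_\infty\le3\qquad\text{and}\qquad\E_t[f_\xi(t)t_k]=\lambda\xi_k/\sqrt d,\quad k=1,\dots,d .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\lambda/\sqrt d$ and $w_S(t)=\prod_{k\in S}t_k$. The function
\[
\Phi(t)=\operatorname{Im}\prod_{k=1}^d(1+i\varepsilon t_k)=\varepsilon\sum_{k=1}^dt_k+\sum_{|S|\ge3}c_Sw_S(t)
\]
satisfies $|\Phi|\le(1+\varepsilon^2)^{d/2}<2$ and $B:=\sum_{|S|\ge3}|c_S|\le(1+\varepsilon)^d\le e^{\lambda\sqrt d}$. If $B=0$, let $\Psi=\Phi$. Otherwise draw $M=\lceil2(d+1)B^2\rceil$ sets $S_l$ independently with probabilities $|c_S|/B$, and let
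\[
\Psi(t)=\varepsilon\sum_{k=1}^dt_k+\frac BM\sum_{l=1}^M\operatorname{sgn}(c_{S_l})\,w_{S_l}(t).
\]
For each $t$, Hoeffding's inequality bounds the probability of $|\Psi(t)-\Phi(t)|>1$ by $2e^{-M/(2B^2)}\le2e^{-d-1}<2^{-d}$. So some choice gives $\|\Psi\|_\infty\le3$.

Let $F$ be the span of the at most $6d\,e^{2\lambda\sqrt d}$ functions $w_S$ that occur in $\Psi$. For a sign vector $\xi$ take $f_\xi(t)=\Psi(\xi_1t_1,\dots,\xi_dt_d)$. General $\xi$ are obtained by convex combinations.
\end{proof}

\begin{theorem}\label{thm:l1}
For the operator of Example~\ref{ex:l1}, $\delta\le\delta_0$ and $m\ge n_\delta^4$,
\[
\edet(m,\delta)\asymp\delta^{\frac s{s+\nu}}+\Bigl(\frac\delta{\log m}\Bigr)^{\frac s{s+\nu+\theta}}
=\delta^{\frac s{s+\nu}}\Bigl(1+\Bigl(\frac{n_\delta^\theta}{\log m}\Bigr)^{\frac s{s+\nu+\theta}}\Bigr).
\]
In particular, if $C_0$ is sufficiently large, then for small $\delta$, and with constants that also depend on $C_0$,
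\[
\log m^{\rm det}(\delta)\asymp n_\delta^{\min\{\nu,1/2\}},\qquad m^{\rm ran}(\delta)\le C\delta^{-2-3/s} .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $n=2^j$ and $d=d_j$. For $\xi\in\{-1,1\}^{J_j}$ put $x_\xi=(2n)^{-s-1}\sum_{k\in J_j}\xi_ke^{(k)}$. Then $x_\xi\in\mathcal M(a)$ and $\|x_\xi\|_{\ell^1}=2^{-s-1}n^{-s}$. Also
\[
\|Ax_\xi\|_Y\le(2n)^{-s-1}\sigma_j\frac nd\sqrt d\le n^{-s-\nu} .
\]
Lemma~\ref{lem:two}(i), with $n$ the least power of two above $n_\delta$, gives the first term.

Now fix a deterministic method, take $Y_0$ from Lemma~\ref{lem:two}(ii), and let $Q:Y\to Y/Y_0$ be the quotient map. Define $G(\xi)\in Y$ by
\[
[G(\xi)]_I(t)=2^d\,\mathbf 1_{\{t=\xi_I\}}\qquad\text{for }I\subseteq J_j,
\]
and by zero on all other blocks. Then $\|G(\xi)\|_Y=n/d$. For $k\in J_j$, the element $\E[\xi_kG(\xi)]$ equals $t_k$ on the block that contains $k$ and vanishes elsewhere. That is, $\widehat G_k=\sigma_j^{-1}Ae^{(k)}$. By \eqref{eq:Pis}, applied to $Q\circ G$, some $\xi$ satisfies
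\[
\operatorname{dist}(Ax_\xi,Y_0)\le C(2n)^{-s-1}\sigma_j\frac nd\log m\le C_1n^{-s-\nu-\theta}\log m ,
\]
where we used $d\ge n^{2\theta}/2$ and may assume $C_1\ge1$. Take the least power of two $n$ for which the right-hand side is below $\delta$. Lemma~\ref{lem:two}(ii) gives the second term.

\emph{Upper bound.} Let $n,b\in\N$. On each block $I\subseteq J_j$ that meets $\{1,\dots,n\}$, apply Lemma~\ref{lem:Bou} with $d=d_j$ and $\lambda_j=\min\{1,b/\sqrt{d_j}\}$. Extend $\xi\in\{-1,1\}^n$ by zeros, and define $\eta_\xi\in Y^*$ by
\[
[\eta_\xi]_I=\frac{\sqrt{d_j}}{\lambda_j\sigma_j}\,f_{\xi_I}=\frac{2^{\nu j}}{\lambda_j}\,f_{\xi_I}
\]
on these blocks and by zero on the others. Then $A^*\eta_\xi=\xi$. Since $2^j\le n$, we have $\|\eta_\xi\|_{Y^*}\le3n^\nu(1+n^\theta/b)$.

The blocks involved have total length at most $2n$. So all $\eta_\xi$ lie in one space of dimension at most $12ne^{2b}\le12n^28^b$, and this many measurements determine all $v_\xi=\la\eta_\xi,y^\delta\ra$. Lemma~\ref{lem:fit} with $\kappa=1$ verifies the hypothesis of Lemma~\ref{lem:bal} with $r=1$, and the upper bound follows.

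The lower bound for $m^{\rm det}(\delta)$ follows as in Corollary~\ref{cor:count}, and the upper bound by taking $m=\lceil\exp(n_\delta^\theta)\rceil$. The bound for $m^{\rm ran}(\delta)$ is Proposition~\ref{pro:upper}(iii).
\end{proof}

\section{Well-posed equations and further discussion}\label{sec:6}

As in \cite{GH}, equation \eqref{eq:opeq} with injective $A$ is called well-posed if $\mathcal R(A)$ is closed.

\begin{corollary}\label{cor:well}
Let $Y$ be a sup-norm space and let \eqref{eq:opeq} be well-posed. Then for $\delta\le\delta_0$ and $m\ge\delta^{-4/s}$, with constants depending on $s$ and $A$,
\[
\eran(m,\delta)\asymp\edet(m,\delta)\asymp\delta+\Bigl(\frac\delta{\sqrt{\log m}}\Bigr)^{\frac{2s}{2s+1}} .
\]
The rate $O(\delta)$ on $\mathcal M(a)$ requires $\exp(\Theta(\delta^{-1/s}))$ measurements.
\end{corollary}

\begin{proof}
The operator is bounded below, so \eqref{eq:HB} holds with constant $\gamma_n$. Condition \eqref{eq:col} with $\nu=0$ is boundedness. Apply Theorem~\ref{thm:sup} and Corollary~\ref{cor:count}.
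\end{proof}

In the setting of Proposition~\ref{pro:GH}, for instance for the isometry in Example~\ref{ex:rad} with $\nu=0$, the minimizers of \eqref{eq:TIK} converge linearly. With polynomially many measurements the best exponent is $2s/(2s+1)$. This is the exponent that Proposition~\ref{pro:GH} gives for the ill-posed embedding of $\ell^1$ into $\ell^2$.

Many operators do not satisfy \eqref{eq:G} and \eqref{eq:col} with the same $\nu$. Proposition~\ref{pro:hide} nevertheless gives a lower bound for every operator into a sup-norm space, in terms of linear methods.

\begin{theorem}\label{thm:lin}
Let $Y$ be a sup-norm space, $A:\ell^1\to Y$ any bounded linear operator and $a\in\ell^1$ any positive sequence. Let $m,N\in\N$ with $\|A\|\sum_{k>N}a_k\le\delta$. Then there is a bounded linear map $R:Y\to\R^N$, hence a linear method with $N$ measurements, whose error on $\mathcal M(a)$ is at most
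\[
C\sqrt{\log(2mN)}\;\eran(m,\delta).
\]
Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Equip $\R^N\times Y$ with the norm $\max\{\|\cdot\|_{\ell^\infty},\|\cdot\|_Y\}$ and put $\Lambda x=(x_k/a_k)_{k\le N}$. On the subspace of all pairs $(\Lambda x,Ax/\delta)$ with $x\in\R^N$, define an operator $U$ into $(\R^N,\|\cdot\|_{\ell^1})$ by $U(\Lambda x,Ax/\delta)=x$. Let $\pi$ be its $2$-summing norm. Explicitly, $\pi$ is the supremum of $(\sum_j\|u_j\|_{\ell^1}^2)^{1/2}$ over all finite families $u_j\in\R^N$ with
\begin{equation}\label{eq:fam}
\sum_j[u_j]_k^2\le a_k^2\quad(k\le N),\qquad\sum_j|[Au_j](t)|^2\le\delta^2\quad\text{for all }t .
\end{equation}

A $2$-summing operator extends to any larger Banach space with the same $2$-summing norm \cite[Theorem~4.15]{DJT}. So $U$ has an extension $\widetilde U$ to $\R^N\times Y$ with $\|\widetilde U\|\le\pi$. Put $Ry=\widetilde U(0,y/\delta)$. For admissible data we have $y^\delta=AP_N\xdag+\zeta$ with $\|\zeta\|_Y\le2\delta$, and
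\[
Ry^\delta-P_N\xdag=\widetilde U(-\Lambda P_N\xdag,\zeta/\delta).
\]
The error of $R$ is therefore at most $2\pi+\sum_{k>N}a_k$. The last sum is at most $\eran(m,\delta)$, by Lemma~\ref{lem:two}(i) for $x=(I-P_N)a$.

It remains to bound $\pi$. Choose a family with \eqref{eq:fam} and $(\sum_j\|u_j\|_{\ell^1}^2)^{1/2}\ge\pi/2$. By Minkowski's inequality, the number $V$ from \eqref{eq:sq} is at least $\pi/2$. Both $V$ and \eqref{eq:fam} depend only on the matrix $\sum_ju_ju_j^{\mathsf T}$, so we may pass to a family with $J=N$ members.

Divide these vectors by $2\tau$, with $\tau$ from Proposition~\ref{pro:hide}. Then the inequality in \eqref{eq:sq} holds and $V\ge\pi/(4\tau)$. For $x_0=0$, \eqref{eq:Hoe} gives $\Prob(x_\xi\notin\mathcal M(a))\le2Ne^{-2\tau^2}\le1/100$. The proposition yields $\pi\le1600\,\tau\,\eran(m,\delta)$.
\end{proof}

For power-type decay, $N$ can be taken polynomial in $1/\delta$. Under sup-norm noise, any method with polynomially many measurements, including every such discretization of \eqref{eq:TIK}, then improves on the best linear method by at most a factor $O(\sqrt{\log(1/\delta)})$.

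Several questions remain open. Theorem~\ref{thm:l1} is sharp for the operator of Example~\ref{ex:l1}, but we do not know whether other operators into $\ell^1$ need more deterministic measurements. For $\nu\ge1/2$ the worst case under \eqref{eq:G} lies between $\exp(c\sqrt{n_\delta})$ and $2^{\lceil n_\delta\rceil}$. We have not determined the number of deterministic measurements for well-posed equations in $\ell^1$, or for image spaces $L^q$ with $1<q<\infty$, $q\ne2$. Finally, the upper bound in Theorem~\ref{thm:sup} uses $\mu=0$. For $\mu>0$ we have determined the number of measurements needed for the full rate, but not the minimal error below that number.

\end{document}
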